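\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Position-Based Observer Designs for LuGre Friction Estimation and Control with Known and Unknown Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The LuGre model describes friction through a state that cannot be measured. Odaba\c{s} and Morg\"ul estimate this state exponentially under arbitrary inputs, provided that the velocity is measured and the parameters are known. For the same system, with positive bristle damping, we give observers that measure only the position and the input. With known parameters, the state error decays globally at the rate $\sigma_0/\sigma_1$ for every input. No observer can guarantee a larger rate, even with a velocity sensor. When the inertia and all six friction parameters are unknown, a hybrid adaptive version recovers the velocity asymptotically from noise-free data whenever the input and the velocity are bounded. It needs neither excitation nor bounds on the parameters, and it also recovers the friction force if the inertia is known. If the Stribeck curve is not constant and the motion repeats a reversal at constant acceleration, all seven parameters and the friction state are recovered. Finally, compensation based on the adaptive observer gives global asymptotic tracking of every reference with bounded velocity and acceleration.
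\end{abstract}

\section{Introduction}
Two surfaces in contact deform elastically before they slide. Once they slide, the friction force typically falls from the stiction level toward the Coulomb level, and then rises with the viscous term. A static map from velocity to force can express the sliding behavior, but not the elastic phase. The LuGre model \cite{lugre} expresses both by means of one internal state, the mean deflection of the bristles in the contact. This state is not measurable, its dynamics depend nonlinearly on the velocity, and its parameters are hard to identify. Model-based compensation therefore requires an observer.

Most LuGre observers use a velocity sensor. In \cite{lugre}, the observer is designed together with a controller. The designs in \cite{lischinsky,panteley,vedagarbha} also treat uncertain parameters. Odaba\c{s} and Morg\"ul \cite{om} give a standalone observer and prove that, with known parameters, its error dynamics is exponentially stable for any input. Their result is our starting point.

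Less is known when only the position is measured. For static friction with known parameters, \cite{putra} obtains global exponential stability. For a different presliding model, \cite{ruderman} tunes a reduced-order observer by pole placement. Sliding-mode and related designs \cite{davila,xian,rise} need no friction model, but they use discontinuous injection with gains chosen from bounds on the uncertainty. Recently, Romero, Ortega, Fang and Bobtsov \cite{romero} obtained a globally convergent adaptive velocity observer for bounded motions under the static law $\vartheta_1w+\vartheta_2\tanh(\vartheta w)$, where $\vartheta$ is known. Their tracking result requires excitation. They state the design of an adaptive velocity observer for dynamic models, including LuGre, as an open problem.

In this paper, we consider the system of \cite{om}, whose bristle damping is positive, and remove the velocity sensor. Our results are the following.
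\begin{enumerate}
\item With known parameters, a second-order observer converges globally at the rate $\sigma_0/\sigma_1$ for every input (Theorem~\ref{t1}). This rate is optimal (Lemma~\ref{barrier}).
\item With up to seven unknown parameters and no prior bounds on them, a hybrid observer recovers the velocity whenever the input and the velocity are bounded. If the inertia is known, it recovers the friction force too (Theorem~\ref{t2}). No excitation is needed. This answers the LuGre case of the problem in \cite{romero}.
\item If, in addition, the Stribeck curve is not constant and a reversal at constant acceleration recurs, then all parameters and the deflection are recovered (Theorem~\ref{t3}).
\item With the adaptive observer in the loop, every reference with bounded velocity and acceleration is tracked from every initial state. Here boundedness is proved, and excitation is not needed (Theorem~\ref{t4}).
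\end{enumerate}
The last three results assume noise-free measurements and come without a convergence rate.

Section 2 fixes the model. Section 3 reviews the closest observers, and then develops and analyzes the new ones. Section 4 evaluates the known-parameter design on a benchmark, and Section 5 concludes.

\section{Problem Formulation}
Let $\theta$ be the position, $w$ the velocity and $u$ a locally integrable input. The plant is
\begin{align}
\dot\theta&=w, & J\dot w&=-F+u,\label{plant}\\
\dot z&=w-g(w)z, & F&=\sigma_0z+\sigma_1\dot z+F_vw,\label{lg}
\end{align}
where $z$ is the bristle deflection, $F$ is the friction force, and
\[
g(w)=\sigma_0\frac{|w|}{h(w)},\qquad h(w)=F_c+(F_s-F_c)e^{-(w/w_s)^2}.
\]
The constant parameter vector is
\[
\eta=(J,\sigma_0,\sigma_1,F_c,F_s,w_s,F_v)\in\Pi=(0,\infty)^6\times[0,\infty).
\]
We wish to estimate $w$, $z$ and $F$ from $\theta$ and $u$, without reference to the controller that generates $u$.

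It is convenient to define
\[
\lambda=\frac{\sigma_0}{\sigma_1},\qquad c=\lambda J-F_v,\qquad \zeta=\sigma_1z,\qquad p=Jw+\zeta .
\]
Then (\ref{plant})--(\ref{lg}) give
\begin{align}
\dot p&=u-\lambda\zeta-F_vw=-\lambda p+cw+u,\label{p}\\
\dot\zeta&=\sigma_1w-g(w)\zeta,\label{zeta}\\
F&=(\lambda-g(w))\zeta+(\sigma_1+F_v)w.\label{F}
\end{align}
We also put $C_1=\min\{F_c,F_s\}$, $C_2=\max\{F_c,F_s\}$, and
\[
L=\sigma_0C_2/C_1^2,\qquad Z=\max\{|\zeta(0)|,\,C_2/\lambda\}.
\]
Vectors carry the maximum norm. Differential relations hold almost everywhere, and $C$ denotes a constant that may change from line to line.

\begin{lemma}\label{model}
The model has the following properties.
\begin{enumerate}
\item[(i)] The function $g$ is Lipschitz with constant $L$. If $\hat g$ corresponds to $\hat\eta$, and $\eta,\hat\eta$ lie in a fixed compact subset of $\Pi$, then $|g(v)-\hat g(v)|\le C|\eta-\hat\eta||v|$ for all $v$.
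\item[(ii)] If $|x|\ge C_2/\lambda$, then $\sgn(x)(\sigma_1v-g(v)x)\le0$ for all $v$.
\item[(iii)] Solutions exist for all $t\ge0$ and satisfy $|\zeta|\le Z$. If $F_v>0$ and $u$ is bounded, then $w$ is bounded.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $C_1\le h\le C_2$. With $y=(v/w_s)^2$,
\[
|vh'(v)|=|w_s\,\partial h/\partial w_s|=2(C_2-C_1)ye^{-y}\le C_2-C_1 .
\]
Hence $|g'(v)|\le\sigma_0/C_1+\sigma_0(C_2-C_1)/C_1^2=L$ for $v\ne0$. Also, the parameter derivatives of $\sigma_0/h(v)$ are bounded on compact subsets of the convex set $\Pi$, uniformly in $v$. This proves (i). In (ii), we have $g(v)|x|\ge\sigma_0|v|/\lambda=\sigma_1|v|$. The bound on $\zeta$ follows from (ii). The other claims in (iii) follow from $\dot p=-(F_v/J)p+(F_v/J-\lambda)\zeta+u$.
\end{proof}

\section{Observer Structures}
\subsection{A Brief Survey of Standalone Observers}
Throughout, $e_w=w-\hat w$ and $e_f=F-\hat F$, and $e_z,e_\zeta,e_p$ are defined in the same way. When $w$ is measured, a copy of the first equation in (\ref{lg}) gives $\dot e_z=-g(w)e_z$ \cite{gafvert}. This error does not decay at rest. To remove this defect, \cite{om} proposes
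\begin{equation}\label{old}
\begin{aligned}
\dot{\hat z}&=w-g(w)\hat z+K_1e_w,\\
J\dot{\hat w}&=-\sigma_0\hat z-\sigma_1\dot{\hat z}-F_vw+u+K_2e_w .
\end{aligned}
\end{equation}
Their main result \cite[Lemma 6]{om} gives constant gains for which the error dynamics is exponentially stable. Its Lyapunov function is a weighted sum of $e_z^2$ and $(Je_w+\sigma_1e_z)^2$, so the coordinate $p$ is implicit there. Estimation of $z$ from the measured velocity and the input appears earlier in \cite{vedagarbha}.

The observer (\ref{old}) needs $w$ inside the nonlinearity, and it needs all the parameters. Before relaxing these requirements, we bound the rate that any observer can guarantee.

\begin{lemma}\label{barrier}
There are a constant input and an initial velocity with the following property. Let $\hat z$ be any estimate determined by $\eta$ and the signals $u,\theta,w$. For any two initial deflections $z_1\neq z_2$, at least one of the two corresponding solutions satisfies
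\[
\limsup_{t\to\infty}e^{\lambda t}|e_z(t)|\ge|z_1-z_2|/2 .
\]
\end{lemma}
\begin{proof}
Since $h$ is continuous, positive and bounded, $\sigma_1w_*=h(w_*)$ for some $w_*>0$. Then $g(w_*)=\lambda$, so (\ref{F}) does not depend on $\zeta$ at $w=w_*$. With $u\equiv(\sigma_1+F_v)w_*$ and $w(0)=w_*$, we get $w\equiv w_*$ and $\dot z=w_*-\lambda z$ for every $z(0)$. The two solutions thus produce the same $\hat z$, while their deflections differ by $(z_1-z_2)e^{-\lambda t}$.
\end{proof}

\subsection{Proposed Observer}
Assume that $\eta$ is known. Let $K(x)=k+\ell|x|$ with $k>0$ and $\ell\ge0$, and consider
\begin{align}
\dot{\hat p}&=-\lambda\hat p+cw+u,\label{o1}\\
\dot{\hat\zeta}&=\sigma_1\hat w-g(\hat w)\hat\zeta-K(\hat\zeta)(w-\hat w),\label{o2}
\end{align}
with the outputs
\begin{equation}\label{o3}
\hat w=\frac{\hat p-\hat\zeta}{J},\qquad \hat z=\frac{\hat\zeta}{\sigma_1},\qquad
\hat F=(\lambda-g(\hat w))\hat\zeta+(\sigma_1+F_v)\hat w .
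\end{equation}
The velocity enters (\ref{o1})--(\ref{o2}) linearly, so it can be eliminated as in reduced-order and immersion-and-invariance designs \cite{ako}. The function $\Psi(x)=\int_0^xdy/K(y)$ is a $C^1$ diffeomorphism of $\mathbb R$. We implement the observer as
\begin{equation}\label{real}
\begin{aligned}
\hat p&=\xi_1+c\theta, & \dot\xi_1&=-\lambda\hat p+u,\\
\hat\zeta&=\Psi^{-1}(\xi_2-\theta),\qquad & \dot\xi_2&=\hat w+\frac{\sigma_1\hat w-g(\hat w)\hat\zeta}{K(\hat\zeta)} .
\end{aligned}
\end{equation}
This system is locally Lipschitz and uses only $\theta$ and $u$. Differentiating $\hat p$ and $\Psi(\hat\zeta)$ gives (\ref{o1})--(\ref{o2}).

By Lemma~\ref{model}, $g(w)-g(\hat w)=\delta(t)e_w$ with $|\delta|\le L$. Therefore,
\[
g(w)\zeta-g(\hat w)\hat\zeta=g(w)e_\zeta+\delta\hat\zeta e_w=g(\hat w)e_\zeta+\delta\zeta e_w .
\]
The error dynamics becomes
\begin{equation}\label{err}
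\dot e_p=-\lambda e_p,\qquad \dot e_\zeta=-ae_\zeta+\kappa e_w,\qquad Je_w=e_p-e_\zeta,
\end{equation}
where we may use either of the pairs
\begin{align}
a&=g(w), & \kappa&=\sigma_1+K(\hat\zeta)-\delta\hat\zeta,\label{pairA}\\
a&=g(\hat w), & \kappa&=\sigma_1+K(\hat\zeta)-\delta\zeta.\label{pairB}
\end{align}
These coefficients need not be bounded. The next lemma uses only their lower bounds, and it allows for the perturbations that arise later.

\begin{lemma}\label{comp}
Let $\mu>0$ and $D\ge0$ be constants. Suppose that absolutely continuous functions $x_1,x_2$ satisfy, on an interval starting at $t_0$,
\[
\dot x_1=-\mu x_1+d_1,\qquad \dot x_2=-a(x_2-d_4)-b(x_2-x_1-d_2)+d_3,
\]
where $a(t)\ge0$, $b(t)\ge2\mu$, $|d_1|,|d_3|\le\mu D$ and $|d_2|,|d_4|\le D$. Then $U=\max\{2|x_1|,|x_2|\}$ satisfies
\[
U(t)\le e^{-\mu(t-t_0)}U(t_0)+3D .
\]
\end{lemma}
\begin{proof}
Put $S(t)=e^{-\mu(t-t_0)}U(t_0)$. The first equation gives $|x_1|\le S/2+D$. Whenever $|x_2|>S+3D$, the term containing $a$ does not increase $|x_2|$, and
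\[
\frac{d}{dt}|x_2|\le-b(|x_2|-|x_1|-D)+\mu D\le-2\mu(S/2+D)+\mu D\le\dot S .
\]
Hence $|x_2|-S-3D$, which is nonpositive at $t_0$, cannot become positive.
\end{proof}

Accordingly, we choose the Lyapunov function
\[
V=\max\{2|e_p|,|e_\zeta|\}.
\]
For known parameters it is a norm of $(e_w,e_z)$, with $|e_z|\le V/\sigma_1$ and $|e_w|\le3V/(2J)$.

\begin{theorem}\label{t1}
Consider the plant (\ref{plant})--(\ref{lg}) with known $\eta\in\Pi$ and the observer (\ref{o3})--(\ref{real}). Let the gains satisfy either
\[
\text{(A)}\quad \ell=L,\ \ k\ge2\lambda J,\qquad\text{or}\qquad
\text{(B)}\quad \ell=0,\ \ k\ge2\lambda J+LZ .
\]
Choice (A) allows all initial conditions, while (B) uses an upper bound on $|z(0)|$. For every locally integrable input, the following hold for all $t\ge0$.
\begin{enumerate}
\item[(i)] $V(t)\le e^{-\lambda t}V(0)$.
\item[(ii)] With $C$ depending only on $\eta$, the gains and the initial conditions,
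\[
|e_f(t)|\le C(1+|w(t)|)e^{-\lambda t},\qquad \int_t^\infty|e_f(\tau)|\,d\tau\le Ce^{-\lambda t}.
\]
\item[(iii)] In case (B), if (\ref{real}) receives $\theta+\nu$ in place of $\theta$, where $\nu$ is measurable and $|\nu|\le\nu_0$, then
\[
V(t)\le e^{-\lambda t}V(0)+7(k+|c|)\nu_0 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Use (\ref{pairA}) in case (A) and (\ref{pairB}) in case (B). In both cases $\kappa\ge2\lambda J$. Lemma~\ref{comp}, with $\mu=\lambda$, $b=\kappa/J$ and $D=0$, gives (i) on the interval of existence. This bound excludes finite escape.

By (i), $|\hat\zeta|\le Z+V(0)$, so the coefficient $\kappa$ in (\ref{pairA}) is bounded in both cases. Thus $\frac{d}{dt}|e_\zeta|\le-g(w)|e_\zeta|+Ce^{-\lambda t}$. Integration gives $\int_t^\infty g(w)|e_\zeta|\,d\tau\le Ce^{-\lambda t}$. Now (ii) follows from $g(w)\le L|w|$ and
\[
e_f=(\lambda-g(w))e_\zeta+(\sigma_1+F_v-\delta\hat\zeta)e_w .
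\]

In (iii), we have $\hat p=\xi_1+c(\theta+\nu)$ and $\hat\zeta=k(\xi_2-\theta-\nu)$. The functions $x_1=e_p+c\nu$ and $x_2=e_\zeta-k\nu$ are therefore absolutely continuous. They satisfy $\dot x_1=-\lambda e_p$ and $\dot x_2=-ae_\zeta+\kappa e_w$, with the pair (\ref{pairB}). Apply Lemma~\ref{comp} with
\[
d_1=\lambda c\nu,\quad d_2=-(c+k)\nu,\quad d_3=0,\quad d_4=-k\nu,\quad D=(k+|c|)\nu_0 .
\]
Since $|U-V|\le2D$, the claim follows.
\end{proof}

\begin{remark}
Part (i) gives the exponential stability of \cite[Lemma 6]{om} without measuring the velocity. By Lemma~\ref{barrier}, its rate cannot be increased. Hence a velocity sensor does not improve the decay rate that can be guaranteed over all inputs.
\end{remark}

\subsection{Proposed Adaptive Observer}
Now let $q$ of the seven parameters be unknown, where $1\le q\le7$. They multiply unmeasured states, and some enter nonlinearly. We will move their estimates along a fixed curve, at a speed determined by a position error.

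Searches along dense curves go back to universal stabilization \cite{martensson}. They are used for observers in \cite{tyukin}, while \cite{chong} uses a bank of observers. These two works assume a known compact parameter set, bounded signals and persistent excitation. We use instead a space-filling curve, a device from global optimization \cite{ssl}, and match the power of the error in the update to its H\"older exponent. The curve passes through the true parameter, and a sufficiently slow search cannot cross that point.

We need the following property of the Hilbert curve \cite[Chapter 2]{ssl}. There is a surjective map $H:[0,1]\to[-1,1]^q$ such that $H(0)$ is a vertex and
\begin{equation}\label{holder}
|H(s)-H(s')|\le C_H|s-s'|^{1/q}
\end{equation}
for some constant $C_H$. For $q=1$, we take $H$ affine.

Define the locally Lipschitz map $P:\mathbb R^q\to\Pi$ by assigning one coordinate $x_i$ to each unknown parameter. That parameter is set to $|x_i|$ if it is $F_v$, and to $e^{x_i}$ otherwise. Known parameters keep their values. Let
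\[
\Gamma(s)=P\big(jH(s-j)\big),\qquad j\le s<j+1,\quad j=1,2,\dots
\]

Choose any $T,k,\gamma>0$ and $s_0\ge1$. Put $t_n=nT$ and $I_n=[t_n,t_{n+1})$. On $I_n$, we run (\ref{o3})--(\ref{real}) with the parameter vector and the constant gain
\begin{equation}\label{a1}
\hat\eta_n=\Gamma(s_n),\qquad K\equiv k_n=ks_n,
\end{equation}
and with $\theta-\theta(t_n)$ in place of $\theta$. At each $t_n$, we reset $\xi_1,\xi_2$ so that $\hat p$ and $\hat\zeta$ are continuous. Symbols such as $\hat J,\hat\lambda,\hat c,\hat g$ refer to the current $\hat\eta_n$. With $m_{-1}=1$, the update is
\begin{equation}\label{a2}
\begin{aligned}
y(t)&=\theta(t)-\theta(t_n)-\int_{t_n}^t\hat w\,d\tau\quad(t\in I_n),\qquad r_n=\sup_{I_n}|y|,\\
m_n&=\max\Big\{m_{n-1},\ \sup_{t\in I_n}\Big(|\theta(t)-\theta(t_n)|+\Big|\int_{t_n}^tu\,d\tau\Big|\Big)\Big\},\\
\epsilon_n&=\min\{1,\gamma r_n/m_n\},\qquad s_{n+1}=s_n+2^{-s_n}\epsilon_n^{\,q}.
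\end{aligned}
\end{equation}
We call this finite-dimensional hybrid system the \emph{adaptive observer}. It uses only $\theta$ and $u$. Its solutions exist for all time, because (\ref{o1}) is linear and
\begin{equation}\label{growth}
\frac{d}{dt}|\hat\zeta|\le\hat\sigma_1|\hat w|+k_n|e_w| .
\end{equation}

On $I_n$, we have $\dot y=e_w$. Subtracting (\ref{o2}) from (\ref{o1}) gives
\begin{equation}\label{what}
\hat J\dot{\hat w}=u-\hat F+(\hat c+k_n)e_w .
\end{equation}
The computation leading to (\ref{err}) and (\ref{pairB}) now gives
\begin{equation}\label{aerr}
\begin{gathered}
\dot e_p=-\hat\lambda e_p+d_1,\qquad \hat Je_w=e_p-e_\zeta+d_2,\\
\dot e_\zeta=-\hat g(\hat w)e_\zeta+\kappa e_w+d_3,
\end{gathered}
\end{equation}
where $\kappa\ge k_n-\hat LZ$ and
\begin{equation}\label{dist}
\begin{aligned}
d_1&=(\hat\lambda-\lambda)\zeta+\big(\hat\lambda(J-\hat J)+\hat F_v-F_v\big)w,\\
d_2&=(\hat J-J)w,\\
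d_3&=(\sigma_1-\hat\sigma_1)w-(g(w)-\hat g(w))\zeta .
\end{aligned}
\end{equation}

We record one more consequence of (\ref{o2}). Suppose that $e_w$ has the sign of $\hat\zeta+N$ for some signal $N$. By Lemma~\ref{model}(ii), $|\hat\zeta|$ cannot increase while it exceeds both $\hat C_2/\hat\lambda$ and $|N|$. Hence
\begin{equation}\label{sign}
|\hat\zeta(t)|\le\max\Big\{|\hat\zeta(0)|,\ \sup_{[0,t]}\hat C_2/\hat\lambda,\ \sup_{[0,t]}|N|\Big\}.
\end{equation}

In the next three lemmas, the input is arbitrary. Constants depend only on $\eta$, the design choices and the initial conditions.

\begin{lemma}\label{norm}
Let $W_n=1+\sup_{[0,t_{n+1}]}|w|$. Then $W_n/C\le m_n\le CW_n$.
\end{lemma}
\begin{proof}
Integrating (\ref{p}) gives, for $t\in I_n$,
\[
\Big|J(w(t)-w(t_n))+F_v(\theta(t)-\theta(t_n))-\int_{t_n}^tu\,d\tau\Big|\le(2+\lambda T)Z .
\]
Thus the oscillation of $w$ on $I_n$ is at most $Cm_n$, while its mean is at most $m_n/T$ in magnitude. Since $m_n$ is nondecreasing and at least one, $W_n\le Cm_n$. Conversely, $|\theta(t)-\theta(t_n)|\le TW_n$, and the same inequality bounds the integral of $u$ by $CW_n$.
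\end{proof}

\begin{lemma}\label{est}
Put $E_n=V(t_n)/m_n$ and $\rho=e^{-\lambda T/2}$. There are positive constants $C,\delta_0,j_0$ with the following properties.
\begin{enumerate}
\item[(i)] If $j$ is an integer and $s_n<j+1$, then $V\le Ce^{5j}m_n$ on $[0,t_{n+1}]$.
\item[(ii)] If $s_n\ge j_0$ and $|\hat\eta_n-\eta|\le\delta_0$, then
\[
E_{n+1}\le\rho E_n+C|\hat\eta_n-\eta|,\qquad \epsilon_n\le C(E_n+|\hat\eta_n-\eta|).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
In (i), all parameter estimates used before $t_{n+1}$ are at most $Ce^j$. Except for $\hat F_v$, so are their reciprocals. By Lemma~\ref{norm} and (\ref{dist}), on $[0,t_{n+1})$ we have
\[
\hat\lambda,\ 1/\hat\lambda\le Ce^{2j},\qquad \hat C_2/\hat\lambda\le Ce^{3j},\qquad |d_1|,|d_2|\le Ce^{3j}m_n .
\]
The first equation of (\ref{aerr}) gives $|e_p|\le Ce^{5j}m_n$. The second shows that (\ref{sign}) applies with $N=e_p-\zeta+d_2$. This gives the same bound for $\hat\zeta$, and hence for $e_\zeta$.

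For (ii), choose $\delta_0$ so that $\{\hat\eta\in\Pi:|\hat\eta-\eta|\le\delta_0\}$ is compact and $\hat\lambda\ge\lambda/2$ on it. Choose $j_0$ so that $kj_0\ge2\hat\lambda\hat J+\hat LZ$ on this set. By Lemmas~\ref{model} and~\ref{norm}, each term in (\ref{dist}) is at most $Cm_n|\hat\eta_n-\eta|$ in magnitude on $I_n$. Lemma~\ref{comp}, with $\mu=\hat\lambda$ and $b=\kappa/\hat J$, gives
\[
V(t)\le e^{-\lambda(t-t_n)/2}V(t_n)+Cm_n|\hat\eta_n-\eta|,\qquad t_n\le t\le t_{n+1},
\]
where $C$ does not depend on $k_n$. The first claim follows from $m_{n+1}\ge m_n$. The second follows from $r_n\le T\sup_{I_n}|e_w|$ and $\hat J|e_w|\le3V/2+|d_2|$.
\end{proof}

The main step is to show that the search does not run forever.

\begin{lemma}\label{stop}
The sequence $s_n$ is bounded.
\end{lemma}
\begin{proof}
The sequence is nondecreasing. Suppose that $s_n\to\infty$.

\emph{Step 1: an interval leading to the true parameter.}
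Write $\eta=P(x^*)$, and let $C_P$ be a Lipschitz constant of $P$ on the closed unit ball around $x^*$. Fix $\beta_*\in(0,1]$ with $C_P\beta_*\le\delta_0$. Let $j>\max\{2,2|x^*|,j_0,s_0\}$ be an integer, to be taken large. Choose $s^*\in[j,j+1]$ with $jH(s^*-j)=x^*$. Since $|H(0)|=1$ and $|x^*|/j\le1/2$, (\ref{holder}) gives
\[
s^*-j\ge(2C_H)^{-q}\ge\Delta,\qquad\text{where}\quad \Delta=\Big(\frac{\beta_*}{C_Hj}\Big)^q .
\]
For $s_n\in[s^*-\Delta,s^*)$, put
\[
\beta_n=C_Hj\,(s^*-s_n)^{1/q}\le\beta_* .
\]
For these $n$, we have $|\hat\eta_n-\eta|\le C_P\beta_n\le\delta_0$. Lemma~\ref{est}(ii) gives
\begin{equation}\label{rec}
E_{n+1}\le\rho E_n+C_0\beta_n,\qquad \epsilon_n\le C_0(E_n+\beta_n),
\end{equation}
with $C_0>0$ independent of $j$ and $n$. Set $M=8C_0/(1-\rho)$.

\emph{Step 2: the earlier error is forgotten.}
Take $j$ so large that $2^{1-j}\le\Delta/4$. Every step of the sequence is shorter than one, so a step that ends at or beyond $j$ has length at most $2^{1-j}$. Let $n_0$ and $n_1$ be the first indices with $s_n\ge s^*-\Delta$ and $s_n\ge s^*-\Delta/2$, respectively. Then
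\[
s_{n_0}\le s^*-3\Delta/4,\qquad s_{n_1}\le s^*-\Delta/4 .
\]
The steps between these indices have length at most $2^{-j}$. Hence $n_1-n_0\ge2^{j-2}\Delta$. Also, $\beta_{n_1}\ge\beta_*/4$. By (\ref{rec}) and Lemma~\ref{est}(i),
\[
E_{n_1}\le Ce^{5j}\rho^{\,2^{j-2}\Delta}+\frac{C_0\beta_*}{1-\rho}.
\]
Since $\Delta$ is a constant multiple of $j^{-q}$, the first term tends to zero as $j\to\infty$. Thus, for large $j$,
\[
E_{n_1}\le\frac{2C_0\beta_*}{1-\rho}\le M\beta_{n_1}.
\]

\emph{Step 3: the point $s^*$ is never reached.}
Take $j$ also so large that
\[
\chi=2^{-j}\big(C_0(M+1)C_Hj\big)^q\le(1-\rho)/2 .
\]
We claim that $s_n<s^*$ and $E_n\le M\beta_n$ for all $n\ge n_1$. This holds at $n_1$. If it holds at $n$, then (\ref{a2}) and (\ref{rec}) give
\[
s_{n+1}-s_n\le2^{-j}\big(C_0(M+1)\beta_n\big)^q=\chi\,(s^*-s_n).
\]
Therefore $s_{n+1}<s^*$ and $\beta_{n+1}\ge(1-\chi)^{1/q}\beta_n\ge\frac{1+\rho}{2}\beta_n$. Moreover,
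\[
E_{n+1}\le\Big(\rho+\frac{1-\rho}{8}\Big)M\beta_n\le M\beta_{n+1}.
\]
The claim follows by induction, and it contradicts $s_n\to\infty$.
\end{proof}

From here on, constants may depend on the trajectory, but not on $n$ or $t$.

\begin{theorem}\label{t2}
Consider the plant (\ref{plant})--(\ref{lg}) with any $\eta\in\Pi$, and the adaptive observer with noise-free measurements. For all initial conditions, the following hold.
\begin{enumerate}
\item[(i)] For every locally integrable input, $k_n$ has a finite limit, $\hat\eta_n$ converges to some $\bar\eta\in\Pi$, and $\sum_n(r_n/m_n)^q<\infty$.
\item[(ii)] If $u$ and $w$ are bounded, then all estimates are bounded and $e_w\to0$.
\item[(iii)] If $u$ and $w$ are bounded and $J$ is known, then also $e_f\to0$.
\end{enumerate}
When $F_v>0$, it suffices in (ii) and (iii) that $u$ be bounded.
\end{theorem}
\begin{proof}
By Lemma~\ref{stop}, $s_n$ increases to a finite limit $s_\infty$. By (\ref{a2}), $\sum_n\epsilon_n^q\le2^{s_\infty}(s_\infty-s_0)$. In particular, $\epsilon_n=\gamma r_n/m_n$ for large $n$. Either $s_n$ is eventually constant, or it tends to $s_\infty$ from the left, where $\Gamma$ has a left limit in $\Pi$. This proves (i).

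Let $u$ and $w$ be bounded. Then $m_n$ is bounded by Lemma~\ref{norm}, so $r_n\to0$. By Lemma~\ref{est}(i), $V$ is bounded. As the $\hat\eta_n$ lie in a compact subset of $\Pi$, all estimates are bounded. The plant and observer equations then show that $w,\zeta,\hat w,\hat\zeta$ are Lipschitz on each $I_n$, uniformly in $n$. The same follows for $e_w$ and $e_f$.

If a function $f$ on $I_n$ has a derivative with Lipschitz constant $C$, then Taylor's formula gives
\begin{equation}\label{interp}
\sup_{I_n}|\dot f|\le\frac2\tau\sup_{I_n}|f|+C\tau,\qquad 0<\tau<T/2 .
\end{equation}
Take $f=y$, let $n\to\infty$, and then let $\tau\to0$. This gives $e_w\to0$.

If $\hat J=J$, then (\ref{plant}) and (\ref{what}) give $J\dot e_w=-e_f-(\hat c+k_n)e_w$ on $I_n$. The right side is Lipschitz, uniformly in $n$. By (\ref{interp}) with $f=e_w$, we obtain $\dot e_w\to0$, and hence $e_f\to0$. The final statement is Lemma~\ref{model}(iii).
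\end{proof}

\begin{remark}
Without excitation, no observer can recover $z$ or $\eta$ in general. Indeed, $w\equiv0$, $u\equiv u_0$, $z\equiv u_0/\sigma_0$ is a solution whose measured signals do not depend on $\sigma_0$.
\end{remark}

\subsection{Parameter Convergence}
We next give an excitation condition that can be read from the motion. It rests on the fact that one reversal at constant acceleration, however short, determines the whole model.

\begin{lemma}\label{ident}
Let $\eta,\bar\eta\in\Pi$ with $F_s\ne F_c$, and let $w(t)=\alpha t$ near $t=0$, where $\alpha\ne0$. Let $(z,F)$ and $(\bar z,\bar F)$ solve (\ref{lg}) with the parameters $\eta$ and $\bar\eta$, respectively. If $J\alpha+F=\bar J\alpha+\bar F$ near $t=0$, then $\bar\eta=\eta$.
\end{lemma}
\begin{proof}
Put $f=\sigma_0z$ and $\bar f=\bar\sigma_0\bar z$. Then
\begin{equation}\label{feq}
\dot f=\sigma_0w-\sigma_0|w|f/h(w),\qquad F=f+\dot f/\lambda+F_vw,
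\end{equation}
and likewise for $\bar f$.

First, $f$ is not even on any interval centered at zero. Otherwise $\dot f$ would be odd there, so the even term $|w|f/h(w)$ in (\ref{feq}) would vanish. This would give both $f\equiv0$ and $\dot f=\sigma_0\alpha t$, which is impossible.

On each side of zero, the substitution $x=t^2$ turns (\ref{feq}) into
\[
\frac{df}{dx}=\frac{\sigma_0\alpha}{2}\Big(1-\frac{\sgn(w)\,f}{F_c+(F_s-F_c)e^{-\alpha^2x/w_s^2}}\Big).
\]
This linear equation has analytic coefficients near $x=0$. Thus, on each side separately, $f$ and $\bar f$ are convergent power series in $t^2$, and their time derivatives contain only odd powers. Comparing the even and the odd powers in $J\alpha+F=\bar J\alpha+\bar F$, we obtain on both sides
\[
\bar f=f+(J-\bar J)\alpha,\qquad (1/\lambda-1/\bar\lambda)\dot f=(\bar F_v-F_v)\alpha t .
\]
If $\lambda\ne\bar\lambda$, the second identity makes $f$ even. Hence $\lambda=\bar\lambda$ and $F_v=\bar F_v$.

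The first identity shows that $f$ and $\bar f$ have the same derivative. Dividing by $w$ gives
\[
\sigma_0\Big(1-\sgn(w)\frac{f}{h(w)}\Big)=\bar\sigma_0\Big(1-\sgn(w)\frac{\bar f}{\bar h(w)}\Big),\qquad t\ne0 .
\]
Adding the two one-sided limits at zero gives $\sigma_0=\bar\sigma_0$, and so $\sigma_1=\bar\sigma_1$. It follows that
\[
f\,\big(\bar h(w)-h(w)\big)=(J-\bar J)\alpha\,h(w).
\]
If $J\ne\bar J$, this again makes $f$ even. Hence $J=\bar J$. Since $f$ is not identically zero near the origin, $\bar h=h$ on some open interval, and by analyticity everywhere. Finally, $h$ determines $F_s=h(0)$ and $F_c=h(\infty)$. It determines $w_s$ because $F_s\ne F_c$.
\end{proof}

\begin{theorem}\label{t3}
In the setting of Theorem~\ref{t2}, let $u$ and $w$ be bounded and let $F_s\ne F_c$. Assume that there are $\alpha\ne0$, $\tau>0$ and times $\tau_i\to\infty$ such that
\begin{equation}\label{exc}
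w(\tau_i+t)\to\alpha t\quad\text{uniformly for }|t|\le\tau .
\end{equation}
Then $\hat\eta_n\to\eta$ and $e_w,e_z,e_f\to0$, even if all seven parameters are unknown.
\end{theorem}
\begin{proof}
By Theorem~\ref{t2}, $\hat\eta_n\to\bar\eta$ and $e_w\to0$. The functions $\zeta(\tau_i+\cdot)$ and $\hat\zeta(\tau_i+\cdot)$ are uniformly bounded and uniformly Lipschitz on $[-\tau,\tau]$. Along a subsequence, they converge uniformly to functions $\zeta^\circ$ and $\bar\zeta$. By the integral forms of (\ref{zeta}) and (\ref{o2}), these limits solve (\ref{zeta}) with $w=\alpha t$, for $\eta$ and $\bar\eta$ respectively.

Also, $e_p(\tau_i+t)\to(J-\bar J)\alpha t+\zeta^\circ-\bar\zeta$, while (\ref{p}) and (\ref{o1}) give
\[
\dot e_p=-\lambda\zeta-F_vw+\hat\lambda\hat\zeta+\hat F_vw-\hat\lambda\hat Je_w .
\]
We pass to the limit in the integral form of this equation and then differentiate. The result is
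\[
J\alpha+\big(\lambda\zeta^\circ+\dot\zeta^\circ+F_v\alpha t\big)=\bar J\alpha+\big(\bar\lambda\bar\zeta+\dot{\bar\zeta}+\bar F_v\alpha t\big).
\]
The brackets are the two friction forces, so Lemma~\ref{ident} gives $\bar\eta=\eta$. Consequently $d_1,d_2\to0$ in (\ref{aerr}), which gives $e_p\to0$ and then $e_\zeta\to0$. By (\ref{F}), (\ref{o3}) and boundedness, $e_z\to0$ and $e_f\to0$.
\end{proof}

\subsection{Friction Compensation}
Let $\theta_r$ be a reference whose velocity $w_r=\dot\theta_r$ is bounded and Lipschitz. For any $K_p,K_d>0$, consider
\begin{equation}\label{ctrl}
u=\hat F+\hat J\big(\dot w_r-K_d(\hat w-w_r)-K_p(\theta-\theta_r)\big).
\end{equation}
Put $X=(\theta-\theta_r,\ \hat w-w_r)^\top$. By (\ref{what}), on $I_n$ we have
\begin{equation}\label{X}
\dot X=AX+B_ne_w,\qquad
A=\begin{pmatrix}0&1\\-K_p&-K_d\end{pmatrix},\qquad
B_n=\begin{pmatrix}1\\(\hat c+k_n)/\hat J\end{pmatrix},
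\end{equation}
and $A$ is Hurwitz. Wrong parameter estimates may overcompensate the friction, so boundedness of $u$ and $w$ must be proved. We do this by an argument modeled on the key technical lemma of \cite{grc}.

\begin{theorem}\label{t4}
Consider the plant (\ref{plant})--(\ref{lg}) with any $\eta\in\Pi$, the adaptive observer with noise-free measurements, and the control (\ref{ctrl}). All seven parameters may be unknown. For all initial conditions and every reference with bounded and Lipschitz velocity, the solution exists for all $t\ge0$, the signals $u$, $w$ and all estimates are bounded, and
\[
\theta-\theta_r\to0,\qquad w-w_r\to0,\qquad e_w\to0 .
\]
\end{theorem}
\begin{proof}
The definitions of $p$ and $\hat w$ give
\begin{equation}\label{alg}
Je_w=\hat\zeta+N,\qquad N=e_p-\zeta+(\hat J-J)\hat w .
\end{equation}
Let $Q=1+|X|+|e_p|+|\hat\zeta|$. On a fixed interval $I_n$, (\ref{alg}) and $|\zeta|\le Z$ bound $|w|+|\hat w|$ by a multiple of $Q$. By (\ref{growth}), (\ref{aerr}) and (\ref{X}), the same holds for $\dot Q$. Hence there is no finite escape.

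The resulting input is locally integrable, so Theorem~\ref{t2}(i) applies. In particular, $B_n$ is bounded, $\hat\eta_n$ converges in $\Pi$, and $r_n/m_n\to0$. Put $R_n=1+\max_{i\le n}r_i$. We will show that $m_n\le CR_n$.

Since $e_w=\dot y$ and $y(t_n)=0$, integration by parts in (\ref{X}) gives
\begin{equation}\label{parts}
\big|X(t)-e^{A(t-t_n)}X(t_n)\big|=\Big|B_ny(t)+\int_{t_n}^tAe^{A(t-\tau)}B_ny(\tau)\,d\tau\Big|\le Cr_n
\end{equation}
for $t\in I_n$. At $t_{n+1}$, the estimate $\hat w$ is multiplied by $\hat J_n/\hat J_{n+1}$, which tends to one. Choose a norm in which $e^{AT}$ is a strict contraction. Since $w_r$ is bounded, there are $\rho_1<1$ and a sequence $\omega_n\to0$ such that, for large $n$,
\begin{equation}\label{Xrec}
\|X(t_{n+1})\|\le\rho_1\|X(t_n)\|+Cr_n+\omega_n .
\end{equation}
By (\ref{parts})--(\ref{Xrec}), $|X|$ and $|\hat w|$ are at most $CR_n$ on $[0,t_{n+1})$.

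Next, substitute $w=\hat w+\dot y$ in (\ref{dist}). On $I_n$, this writes $d_1$ as a term bounded by $CR_n$ plus a constant multiple of $\dot y$, where the multiplier is bounded in $n$. The same integration by parts in (\ref{aerr}) gives
\[
|e_p(t)|\le e^{-\hat\lambda(t-t_n)}|e_p(t_n)|+CR_n,\qquad t\in I_n .
\]
Since $e_p$ is continuous and $\hat\lambda$ is bounded away from zero, $|e_p|\le CR_n$ on $[0,t_{n+1})$. Thus $|N|\le CR_n$ there. By (\ref{sign}) and (\ref{alg}), bounds of the same form hold for $\hat\zeta$, then for $e_w$, and then for $w$. Lemma~\ref{norm} now gives $m_n\le CR_n$.

If $r_n$ were unbounded, there would be a subsequence with $r_n\to\infty$ and $R_n=1+r_n$. Along it, $r_n/m_n\ge r_n/(C(1+r_n))\to1/C$, which contradicts $r_n/m_n\to0$. Hence $R_n$ is bounded. It follows that $X$, $w$, $m_n$ and all estimates are bounded, and so is $u$ by (\ref{ctrl}). Therefore $r_n\to0$, and (\ref{parts})--(\ref{Xrec}) give $X\to0$. Finally, $e_w\to0$ by Theorem~\ref{t2}(ii), so $w-w_r\to0$.
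\end{proof}

\begin{remark}
Suppose that $w_r$ is periodic and crosses zero along a straight segment, as a triangular wave does. Then Theorem~\ref{t4} implies (\ref{exc}). If $F_s\ne F_c$, the loop therefore identifies all seven parameters while it tracks.
\end{remark}

\begin{remark}
With known parameters, (\ref{ctrl}) can be used with $\hat J=J$ and the observer of Theorem~\ref{t1}. Then (\ref{X}) holds with the bounded signal $K(\hat\zeta)$ in place of $k_n$. Since $e_w$ decays exponentially, so does the tracking error.
\end{remark}

\section{Numerical Example}
We evaluate Theorem~\ref{t1} for the benchmark used in \cite{om}. The values below come from the formulas, not from simulations. In SI units,
\[
\eta=(0.0022,\ 260,\ 0.6,\ 0.285,\ 0.335,\ 0.01,\ 0.018).
\]
The optimal rate is $\lambda\approx433$ s$^{-1}$, which corresponds to a time constant of about $2.3$ ms. The motion in Lemma~\ref{barrier} has $w_*\approx0.475$ rad/s and $u\approx0.294$ N\,m, so the obstruction to a faster rate occurs at an ordinary operating speed.

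We have $c\approx0.935$, $L\approx1072$ and $2\lambda J\approx1.907$. If $z(0)$ lies in the invariant range $|z|\le F_s/\sigma_0$, then $LZ\approx0.829$. Thus the constant gain $k=2.74$ satisfies (B) and guarantees the optimal rate for every input. With position noise of at most $10^{-6}$ rad, Theorem~\ref{t1}(iii) bounds the limiting velocity error by $0.018$ rad/s.

\section{Conclusion}
The LuGre state can be estimated from the position and the input alone. For known parameters, the proposed observer works with every input and attains the best possible rate $\sigma_0/\sigma_1$. For unknown parameters, its adaptive version recovers the velocity when the input and the velocity are bounded, and it yields global tracking without excitation. If $F_s\ne F_c$, recurring reversals at constant acceleration then give the full model.

The adaptive results establish convergence only. The search can be very slow when many parameters are unknown, and we have not bounded its transient or analyzed it under noise. The case $\sigma_1=0$, which includes the Dahl model, is not covered.

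\end{document}
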